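# Cut time in sub-Finsler problems with two-dimensional control and a characterization of ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left-invariant time-optimal problems on Carnot groups of rank two are considered, with the control in an arbitrary convex compact set $\Omega$ containing the origin in its interior. We ask when the cut time is independent of the starting point on every normal extremal. On the Heisenberg group this holds for all $\Omega$. On the Engel and Cartan groups it holds if and only if $\Omega$ is an ellipse centered at the origin. On free Carnot groups and jet spaces of step at least four it holds for no $\Omega$, which disproves a conjecture of Bravo-Doddoli and Montgomery. The main tool is an explicit criterion of global optimality on the Engel and Cartan groups. It applies to arcs of at most one period that contain two inflection points and whose ends lie at distances from the line of inflections differing by a factor of at most two. Its necessity is proved when the relevant part of the polar set has at least five extreme points.

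## 1. Introduction

Fix a convex compact set $\Omega\subset\mathbb R^2$ with $0\in\operatorname{int}\Omega$. No smoothness, strict convexity or symmetry is assumed. On a Carnot group $G$ of rank two with generators $X_1,X_2$, consider the time-optimal problem
$$\dot g=u_1X_1(g)+u_2X_2(g),\qquad u\in\Omega .$$
A trajectory is determined, up to a left translation, by the planar path $\gamma=(x,y)$ with $\dot\gamma=u$. We call the path *optimal on $G$* if the trajectory is optimal. The main examples are the following.

1. The jet space $J^k$, of step $k+1$:
$$\dot x=u_1,\quad \dot y=u_2,\quad \dot z_j=y^ju_1\quad(1\le j\le k).$$
Here $J^1$ is the Heisenberg group and $J^2$ is the Engel group.
2. The Cartan group, obtained from $J^2$ by adding the equation $\dot v=x^2u_2$.

Lokutsievskiy [1] introduced the functions $\cos_\Omega$ and $\sin_\Omega$. He showed that, in terms of them, the extremals on the Heisenberg, Engel and Cartan groups obey the same equations for all $\Omega$. Optimality was mostly left aside in [1]. We ask whether the analogy with the sub-Riemannian case extends to it.

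For a normal extremal $\gamma:\mathbb R\to\mathbb R^2$ put
$$t_{\rm cut}(s)=\sup\{t\ge0:\ \gamma|_{[s,s+t]}\text{ is optimal}\}.$$
Following [5], we call $(G,\Omega)$ *equioptimal* if $t_{\rm cut}(s)$ is independent of $s$ for every normal extremal. In other words, the cut time is an integral of motion.

**Theorem 1.**

(i) *The Heisenberg group is equioptimal for every $\Omega$.*

(ii) *The Engel group is equioptimal if and only if $\Omega$ is an ellipse centered at the origin. The same is true for the Cartan group.*

(iii) *A Carnot group of rank two that has $J^3$ as a quotient is not equioptimal for any $\Omega$.*

The theorem covers all nonabelian Carnot groups of rank two that are free, are jet spaces, or have dimension at most five.

Part (i) essentially goes back to Busemann [2] and Berestovskii [3]. When $\Omega$ is a disc, the cut time was found by Ardentov and Sachkov [4] on the Engel group and by Ardentov and Hakavuori [5] on the Cartan group. In both cases it depends only on the Casimir functions, which gives the "if" part of (ii). Bravo-Doddoli and Montgomery [6] conjectured that all sub-Riemannian jet spaces are equioptimal. By (iii), this is false for every $k\ge3$. Extremals for general $\Omega$ are described in [1, 7]. For squares, bounds on the number of switchings of optimal controls in step three were obtained in [8, 9, 10].

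The "only if" part of (ii) requires exact cut times for a general set $\Omega$. These come from Theorem 2 in Section 4, which decides the global optimality of a class of arcs by the sign of one explicit function. For example, suppose that the polar set has a $C^2$ boundary of positive curvature. Consider extremals just beyond a closed figure-eight, with period $T$ and small displacement $\Delta<0$ per period, normalized as in Section 4. Then on both groups, for starting points away from the inflection points,
$$T-t_{\rm cut}\sim\Big(6|\Delta|\,\frac{d\theta^\circ}{d\theta}\Big)^{1/3}.$$
Here $\theta\leftrightarrow\theta^\circ$ are the corresponding generalized angles of [1] at the starting point. The derivative $d\theta^\circ/d\theta$ is constant only for centered ellipses.

We do not construct the complete optimal synthesis. Groups of step at least four without the quotient $J^3$ are not treated.

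## 2. Extremals and a lower bound for the time

Write $u^\perp=(-u_2,u_1)$ and $s_+=\max(s,0)$. Represent the polar set as
$$\Omega^\circ=\{(p,q):\ p_-\le p\le p_+,\ -f_-(p)\le q\le f_+(p)\},\qquad w=f_++f_-.$$
The functions $f_\pm$ and $w\ge0$ are continuous and concave, and $p_-<0<p_+$. The set $\Omega$ meets the $x$-axis in the segment $[1/p_-,1/p_+]$.

A path $\gamma$ is a *normal extremal* if there is a Lipschitz curve $h(t)\in\partial\Omega^\circ$ such that
$$\dot h=B(\gamma)\,u^\perp,\qquad \langle h,u\rangle=1\quad\text{a.e.}\tag{1}$$
Here $B$ is a polynomial in $y$ of degree less than $k$ on $J^k$, and an affine function of $(x,y)$ on the Cartan group. On the Heisenberg, Engel and Cartan groups, an optimal path that is not straight is a normal extremal [1, §§4, 6, 7]. In the notation of [1],
$$h=(\cos_{\Omega^\circ}\theta^\circ,\sin_{\Omega^\circ}\theta^\circ),\qquad u=(\cos_\Omega\theta,\sin_\Omega\theta),\qquad \dot\theta^\circ=B .$$
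Optimal paths and normal extremals of a quotient of $G$ remain such on $G$.

If $B$ depends only on $y$, then $h_1=P(y)$ for a polynomial $P$ with $P'=-B$. On ascending (upper sign) and descending (lower sign) pieces where $B\ne0$, system (1) reads
$$h_2=\pm f_\pm(P),\qquad dx=-f_\pm'(P)\,|dy|,\qquad dt=\big(f_\pm(P)-Pf_\pm'(P)\big)|dy|.\tag{2}$$

**Lemma 1.** *Let an admissible path $\gamma$ of duration $L$ go from height $y_0$ to height $y_1\ge y_0$, and let $[a,b]$ be the range of $y$ on it. For every continuous $R:[a,b]\to[p_-,p_+]$,*
$$L\ \ge\ \int_\gamma R(y)\,dx+\int_a^b w(R)\,dy-\int_{y_0}^{y_1}f_-(R)\,dy .$$
*Equality holds if $\gamma$ is a normal extremal with $h_1=R(y)$ that descends once through $[a,y_0]\cup[y_1,b]$ and nowhere else.*

*Proof.* The points $(R,f_+(R))$ and $(R,-f_-(R))$ belong to $\Omega^\circ$. Using the first when $u_2\ge0$ and the second when $u_2<0$, we get
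$$1\ge Ru_1+f_+(R)u_2+w(R)(-u_2)_+ .$$
Integrate this in time. The second term gives $\int_{y_0}^{y_1}f_+(R)\,dy$. The path must descend through $[a,y_0]$ and through $[y_1,b]$, so the third term gives at least the integral of $w(R)$ over these two segments. In the stated case each step is an equality. ∎

With $R=P$, this is a calibration in a strip, as used in [6]. To handle competitors that leave the strip, we shall let $R$ depend on the range $[a,b]$ of the competitor. The same device appears in E. Schmidt's classical proof of the isoperimetric inequality.

The next lemma is the blow-down argument of [11], in the form used in [6].

**Lemma 2.** *Let $\gamma:\mathbb R\to\mathbb R^2$ be an admissible path with bounded $y$. Suppose that $x(t)/t\to1/p_-$ as $t\to-\infty$, and $x(t)/t\to v\ne1/p_-$ as $t\to+\infty$. Then on any Carnot group of rank two, some arc of $\gamma$ is not optimal.*

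*Proof.* As $N\to\infty$, the paths $\gamma(Nt)/N$ converge locally uniformly to the path on the $x$-axis with velocity $1/p_-$ for $t<0$ and $v$ for $t>0$. Their controls converge weakly, so their lifts converge as well. If all arcs of $\gamma$ were optimal, the limit would be optimal, since the minimal time is homogeneous and continuous.

However, $v>1/p_-$. For large $M$, the ends of the limit arc over $[-M,1]$ are joined by the constant control $(1/p_-,0)$ in time $M+p_-v<M+1$. ∎

## 3. Heisenberg group

*Proof of Theorem 1(i).* Here $B$ is constant. If $B=0$, then $h$ is constant and $\langle h,\gamma(t_1)-\gamma(t_0)\rangle=t_1-t_0$, so every arc is optimal.

Let $B\neq0$ and put $A=\operatorname{area}(\Omega^\circ)/|B|$. By [1, §4], the path runs around a closed convex curve with period $T=2A$, and $-B\oint y\,dx=A$. Given a competitor of one full loop, take the affine map $R$ of $[a,b]$ onto $[p_-,p_+]$ with slope $-\lambda B$, $\lambda>0$. Lemma 1 gives $L\ge\lambda A+A/\lambda\ge T$. Thus a full loop is optimal.

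Suppose that $\gamma|_{[s,s+T+\varepsilon]}$ is optimal for some $\varepsilon>0$. Replace the control on $[s,s+T]$ by $u(\cdot+\sigma)$. This does not change the endpoint, so the new path is a normal extremal. It closes up after time $T$, hence its control is $T$-periodic. Therefore $u(t)=u(t+\sigma)$ for a.e. $t\in[s,s+\varepsilon]$ and every $\sigma$. Averaging over $\sigma\in[0,T]$ gives $u=0$ there, contrary to (1). So $t_{\rm cut}\equiv T$. ∎

## 4. Inflectional extremals on the Engel and Cartan groups

For $E\in(p_-,p_+)$ denote by $\gamma_E$ the extremal with
$$B=-2y,\qquad h_1=P(y)=E+y^2,\qquad dh_2=-2y\,dx.\tag{3}$$
It corresponds to an oscillation of the generalized pendulum $\ddot\theta^\circ=-2\sin_\Omega\theta$. On these energy levels the solutions are periodic and the Cauchy problem has a unique solution [1, §8]. Denote the period by $T$.

The height $y$ oscillates between $-r$ and $r$, where $r=\sqrt{p_+-E}$. The path consists of pieces (2) and, if $w(p_+)>0$, of horizontal segments of length $w(p_+)/(2r)$ at the heights $\pm r$. A *lobe* is an arc between two consecutive zeros of $y$. Along a lobe, $h$ runs once through $\partial\Omega^\circ\cap\{p\ge E\}$. The increment of $x$ over a period is
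$$\Delta(E)=\frac{w(p_+)}{r}-\int_E^{p_+}\frac{w'(p)\,dp}{\sqrt{p-E}} .\tag{4}$$

For an arc $\gamma_E|_{[t_0,t_1]}$ put $S=y(t_0)+y(t_1)$ and, when $S\ne0$,
$$Z(t_0,t_1)=x(t_1)-x(t_0)+\frac{\sin_{\Omega^\circ}\theta^\circ(t_1)-\sin_{\Omega^\circ}\theta^\circ(t_0)}{S}.$$
Thus $Z(t_0,t_0+T)=\Delta$. By (3), the signed area between the arc and its chord is
$$z(t_0,t_1):=\int\Big(y-\frac S2\Big)dx=-\frac S2\,Z .\tag{5}$$
Differentiating $Z$ with the help of (3), we find
$$\frac{\partial Z}{\partial t_0}=\frac{1-\langle h(t_1),u(t_0)\rangle}{S^2}\ge0,\qquad \frac{\partial Z}{\partial t_1}=-\frac{1-\langle h(t_0),u(t_1)\rangle}{S^2}\le0.\tag{6}$$
So $Z$ does not increase when the arc is enlarged, as long as $S\neq0$. For the unit disc $h=u$, and (6) shows that $Z$ is unchanged by a common shift of $t_0$ and $t_1$. For other sets the two scalar products in (6) may differ.

We call an arc *long* if $t_1-t_0\le T$ and it contains a lobe in its interior. Then $y(t_0)$ and $y(t_1)$ are nonzero and have the same sign.

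**Theorem 2.** *Let $\Gamma=\gamma_E|_{[t_0,t_1]}$ be a long arc.*

(a) *If $Z\ge0$ and $\frac12\le y(t_1)/y(t_0)\le2$, then $\Gamma$ is optimal on the Engel group and on the Cartan group.*

(b) *If $Z<0$ and $\Omega^\circ$ has at least five extreme points in the half-plane $p>E$, then $\Gamma$ is optimal on neither group.*

Both parts use the reflection of a path in the midpoint of its chord, known from the sub-Riemannian theory [4, 5]. We call it the *reversal*:
$$\gamma^*(t)=\gamma(t_0)+\gamma(t_1)-\gamma(t_0+t_1-t).$$
Its control is $u(t_0+t_1-t)$, so it is admissible for every $\Omega$. Place the origin at the midpoint of the chord. Then reversal preserves $\int y^2dx$ and $\int x^2dy$, and changes the sign of $z=\int y\,dx$. Hence, on both groups, reversal preserves optimality, and it preserves the endpoint if $z=0$. The reversal of $\gamma_E$ is a translate of an extremal (3) with the same $E$.

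## 5. Optimality of long arcs

We begin with an elementary inequality.

**Lemma 3.** *Let $0<y_0<c<y_1\le2y_0$ and $S=y_0+y_1$. For $\varphi(y)=\lambda y+\tau$ with $\lambda>0$ put*
$$D_c=\int_{y_0}^c(\varphi^2-c^2)_+\,dy+\int_c^{y_1}(c^2-\varphi^2)_+\,dy .$$
*Then*
$$D_c+\frac23c^2(y_1-c)\Big(1+\frac2\lambda\Big)(\lambda-1)^2\ \ge\ \tau^2\,\frac{(c-y_0)(y_1-c)}S .$$

*Proof.* By homogeneity we may take $c=1$. Put
$$\alpha=1-y_0,\quad \beta=y_1-1,\quad \mu=\lambda-1,\quad k=\frac{\alpha\beta}S,\quad F=\frac23\beta\Big(1+\frac2\lambda\Big)\mu^2,\quad D=D_1 .$$
We must show that $D+F\ge k\tau^2$. The hypothesis reads $2\alpha+\beta\le1$, whence
$$\alpha\le\tfrac12,\qquad \alpha\beta\le\tfrac18,\qquad S\ge\max(\tfrac32,1+\beta),\qquad \alpha S\le3\alpha(1-\alpha)\le\tfrac34 .$$

Note that $D=\int_{y_0}^{y_1}(1-\varphi^2)_+dy+\int_{y_0}^1(\varphi^2-1)\,dy$. It follows that replacing $\varphi(y)$ by $-\varphi(S-y)$ adds the same quantity $2\lambda\alpha\beta\,\varphi(S/2)$ to $D$ and to $k\tau^2$. So we may assume that $\varphi(S/2)\ge0$.

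*Case 1: $\tau\ge0$.* Let $\varepsilon=\min(\tau,\tau+\mu)_+$. If $\varepsilon>0$, then $\varphi(y)\ge y+\varepsilon$ on $[0,1]$. The function $((y+\varepsilon)^2-1)_+$ is nondecreasing there, so
$$D\ge\alpha\int_0^1\big((y+\varepsilon)^2-1\big)_+dy\ge\alpha\varepsilon^2 .$$
This bound is trivial for $\varepsilon=0$. If $\mu\ge0$, then $\varepsilon=\tau$, and the claim follows from $k\le\alpha$. If $\mu<0$, then $\tau\le\varepsilon+|\mu|$ and $F\ge\alpha\beta\mu^2$. Hence
$$D+F\ge\alpha(\varepsilon^2+\beta\mu^2)\ge\frac{\alpha\beta\tau^2}{1+\beta}\ge k\tau^2 .$$

In the remaining cases $-\lambda S/2\le\tau<0$, and so $k\tau^2\le\frac3{16}\beta\lambda^2$.

*Case 2: $\lambda\ge2$.* Then $F=\frac23\beta\lambda^2(1-3\lambda^{-2}+2\lambda^{-3})\ge\frac13\beta\lambda^2$, which suffices.

From now on $\lambda\le2$, so $F\ge\frac43\beta\mu^2$.

*Case 3: $\varphi(1)<0$.* The segment $\varphi([1,y_1])$ contains $0$ and has length at most $2$. The mean of $(1-s^2)_+$ over it is therefore at least $\frac13$. Thus
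$$D+F\ge\tfrac13\beta(1+4\mu^2)\ge\tfrac4{15}\beta\lambda^2\ge k\tau^2 .$$

*Case 4: $\varphi(1)\ge0$.* Let $\eta=(1-\varphi(1))_+\le1$. Then $|\tau|\le|\mu|+\eta$, and
$$D\ge\int_0^\beta(\eta-2s)_+\,ds\ge\eta^2\min\big(\tfrac14,\tfrac\beta2\big).$$
By the Cauchy–Schwarz inequality,
$$k\tau^2\le(D+F)\,\frac{\max(4\alpha\beta,2\alpha)+\frac34\alpha}{S}\le\frac{11}{12}(D+F).\qquad∎$$

*Proof of Theorem 2(a).* It suffices to treat the Engel group.

**Step 1. Reduction.** The complementary arc $\gamma_E|_{[t_1,t_0+T]}$ lies in one lobe. Shrink it continuously to a point as follows. First move the end with the smaller $|y|$ until the two heights agree, and then move the ends keeping the heights equal. This enlarges $\Gamma$ and preserves the condition on $y(t_1)/y(t_0)$. Subarcs of optimal arcs are optimal, so we may assume that either $Z=0$, or $\Gamma$ is a full period with $Z\ge0$.

Reversal and the reflection $y\mapsto-y$ (applied also to $\Omega$) do not change $Z$. Hence we may assume that the heights $y_i=y(t_i)$ satisfy $0<y_0\le y_1\le2y_0$.

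**Step 2. Identities for $\Gamma$.** Extend $\Gamma$ backwards along the descending piece from $y_0$ up to $y_1$. We obtain an arc $C$ with both ends at height $y_1$; if $y_0=y_1$, then $C=\Gamma$. Let $X$ and $W$ be the increments of $x$ and $h_2$ along $C$. Let $[-r,\rho]$ be the common range of $y$ on $C$ and $\Gamma$. There are two possibilities:

- $C$ is a full period, so $W=0$ and $\rho=r$;
- $C$ is shorter than a period, so $0<W\le w(P(y_1))$, $\rho=y_1$ and $Z=0$.

Put $A=\int_{-r}^\rho w(P)\,dy=\int_Ch_2\,dy$. By the equality case of Lemma 1, the duration of $\Gamma$ is
$$L=\int_\Gamma P\,dx+A-\int_{y_0}^{y_1}f_-(P)\,dy .\tag{7}$$
From (3) and integration by parts,
$$\int_Cy\,dx=-\frac W2,\qquad \int_Cy^2dx=\frac{A-y_1W}2 .\tag{8}$$
Let $\nu$ be the Stieltjes measure on $(y_0,y_1)$ of the nondecreasing function $c\mapsto-f_-'(E+c^2)$. By (2), the added descending piece contributes $\frac12\int(c-y_0)(y_1-c)\,d\nu$ to $\int_C(y-S/2)\,dx$. Therefore (5) and (8) give
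$$Z=X+\frac1S\Big(W+\int(c-y_0)(y_1-c)\,d\nu(c)\Big).\tag{9}$$

The function $w$ is nonnegative, $w-f_-$ is concave, and $w(E+y_1^2)\ge W$. Representing $w(E+s)$ on $0\le s\le y_1^2$ through its end values and its second derivative, we obtain
$$w(E+s)\ge\frac{Ws}{y_1^2}+\int\Big(\min(s,c^2)-\frac{c^2s}{y_1^2}\Big)d\nu(c).$$
Put $s=y^2$ and integrate over $|y|\le y_1$. This yields
$$A\ge\frac23y_1W+\frac43\int c^2(y_1-c)\,d\nu(c).\tag{10}$$

**Step 3. Choice of the polynomial.** Take a competitor with the same endpoints on the Engel group, of duration $\tilde L$ and with range $[a,b]$. We may assume that $a<y_0$ and $b>y_1$, by adding arbitrarily short vertical excursions. Let $\varphi_0$ be the increasing affine map of $[a,b]$ onto $[-r,r]$. We choose an increasing affine map $\varphi(y)=\lambda y+\tau$ such that
$$[-r,\rho]\subset\varphi([a,b])\subset[-r,r],\qquad W\big(y_1-\varphi(y_1)\big)\big(y_1+\varphi(y_0)\big)\ge0.\tag{11}$$

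If $W=0$, take $\varphi=\varphi_0$. If $W>0$, then $z=0$. The reversed competitor then has the same endpoint and has range $[S-b,S-a]$. So we may assume that $a+b\le S$, that is, $\varphi_0(y_0)\ge-\varphi_0(y_1)$.

- If $\varphi_0(y_1)\le y_1$, then $\varphi=\varphi_0$ satisfies (11).
- Otherwise define $\varphi$ by $\varphi(a)=-r$ and $\varphi(y_1)=y_1$. Its slope is smaller than that of $\varphi_0$, and (11) holds again.

**Step 4. The estimate.** Apply Lemma 1 to the competitor with $R=E+\varphi^2$. The integral $\int R\,dx$ is the same for the competitor and for $\Gamma$. By (11), $R$ takes values in $[E,p_+]$ and $\int_a^bw(R)\,dy\ge A/\lambda$. Subtracting (7), we get
$$\tilde L-L\ge\int_C(\varphi^2-y^2)\,dx+A\Big(\frac1\lambda-1\Big)+\int_{y_0}^{y_1}\big[f_-(P)+f_-'(P)(R-P)-f_-(R)\big]dy .$$
By Taylor's formula for a concave function, the expression in square brackets is at least the integral of $|\varphi(y)^2-c^2|\,d\nu(c)$ over those $c\in(y_0,y_1)$ that lie between $y$ and $|\varphi(y)|$. By Fubini's theorem, the last integral is at least $\int D_c\,d\nu(c)$.

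Now substitute (8), and eliminate $X$ by (9):
$$\tilde L-L\ge\tau^2Z+\frac A2\Big(1+\frac2\lambda\Big)(\lambda-1)^2+WN+\int\Big(D_c-\tau^2\frac{(c-y_0)(y_1-c)}S\Big)d\nu(c),$$
where
$$N=-\lambda\tau-\frac{y_1(\lambda^2-1)}2-\frac{\tau^2}S=\frac{(y_1-\varphi(y_1))(y_1+\varphi(y_0))}S-\frac{y_1(y_1-y_0)}{2S}(\lambda-1)^2 .$$
By (11) and $y_1\le2y_0$, we have $WN\ge-\frac16y_1W(\lambda-1)^2$.

Finally, insert (10). Its first term contributes at least $\frac13y_1W(\lambda-1)^2$, which outweighs $WN$. Its second term makes the integrand nonnegative, by Lemma 3. Hence $\tilde L-L\ge\tau^2Z\ge0$. ∎

## 6. Loss of optimality

For nonsmooth $\Omega$, extremals can branch. The existence of two minimizers then need not destroy optimality afterwards. The following lemma rules out branching after a lobe.

**Lemma 4.** *Let $\Omega^\circ$ have at least five extreme points with $p>E$. If a normal extremal on the Cartan group coincides with $\gamma_E$ along a lobe, then it coincides with $\gamma_E$ on its whole interval of definition.*

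*Proof.* Let $(\tilde h,\tilde B)$ be the data (1) of the second extremal. Call an interior instant $t$ of the lobe *extreme* if $h(t)$ is an extreme point of $\Omega^\circ$.

We first show that $\tilde h=h$ at each extreme instant $t_*$. Otherwise $|\tilde h-h|\ge\varepsilon>0$ near $t_*$. For a.e. such $t$, both points lie on the supporting line $\langle\cdot,u(t)\rangle=1$, so $h(t)$ lies on an edge of length at least $\varepsilon$. There are finitely many such edges, and thus they cover a neighbourhood of $h(t_*)$ in $\partial\Omega^\circ$. So $h(t_*)$ is the common vertex of two edges. By continuity, $\tilde h(t_*)$ lies on the lines of both, and therefore equals $h(t_*)$. This is a contradiction.

Put $\kappa(t)=(\tilde B-B)(\gamma_E(t))$, so that $\frac d{dt}(\tilde h-h)=\kappa u^\perp$. The function $\kappa$ vanishes somewhere strictly between any two extreme instants. Indeed, if all intermediate instants are extreme, then $\kappa\equiv0$ there. Otherwise $h$ traverses a whole edge, along which $u$ is constant and $\int\kappa\,dt=0$. Thus $\kappa$ has four zeros separated by extreme instants.

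Suppose that $n=\nabla(\tilde B-B)\neq0$. We have $\dot\kappa=\langle n,u\rangle=\langle n^\perp,\dot h\rangle/B$, and $B$ has constant sign inside the lobe. Between two consecutive zeros chosen above, $h$ does not move along a line, so $\dot\kappa\not\equiv0$ and $\dot\kappa$ takes both signs. Hence the linear function $\langle n^\perp,\cdot\rangle$ changes its direction of monotonicity at least three times along a simple arc of $\partial\Omega^\circ$. This contradicts convexity.

Therefore $\tilde B=B$, and $\tilde h=h$ on the lobe. Uniqueness for the pendulum equation completes the proof. ∎

*Proof of Theorem 2(b).* It suffices to treat the Cartan group. Suppose that $\Gamma$ is optimal. We may assume that $y(t_0),y(t_1)>0$, so $z(t_0,t_1)>0$ by (5). On the lobe $[s_0,s_1]\subset(t_0,t_1)$, formula (3) gives $z(s_0,s_1)=-w(E)/2<0$.

Shrink $[t_0,t_1]$ to $[s_0,s_1]$, moving first the right end and then the left one. Let $[\alpha,\beta]$ be the first interval with $z=0$. Then $\beta<t_1$, $y(\alpha)>0$ and $y(\beta)\ge0$.

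Reverse $\Gamma$ on $[\alpha,\beta]$ only. The new path has the same endpoint and duration, so it is optimal. It is not straight, so it is a normal extremal. It shares a lobe with the extremal $\gamma_E(\alpha)+\gamma_E(\beta)-\gamma_E(\alpha+\beta-t)$. By Lemma 4 the two coincide on $[t_0,t_1]$. In particular,
$$u(\beta+s)=u(\alpha-s)\quad\text{for a.e. small }s>0 .$$

Thus, for small $s>0$, reversing $\gamma_E$ on $[\alpha-s,\beta+s]$ has the same effect as reversing it on $[\alpha,\beta]$. The first operation changes the sign of $z(\alpha-s,\beta+s)$, and the second preserves this number. Hence $Z(\alpha-s,\beta+s)=0$. But $[\alpha-s,\beta+s]$ contains an earlier interval of the shrinking process, on which $Z<0$. This contradicts (6). ∎

## 7. Characterization of ellipses

We first compute $Z$ for arcs slightly shorter than a period. Write $\psi$ for the angle $\theta^\circ$, and put
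$$Q(\psi)=(\cos_{\Omega^\circ}\psi,\sin_{\Omega^\circ}\psi),\qquad U(\psi)=(\cos_\Omega\theta(\psi),\sin_\Omega\theta(\psi)).$$
Let $m=d\theta$ be the Stieltjes measure of the monotone function $\theta(\psi)$. The differentiation formulae [1, Theorem 2] give, in the sense of distributions,
$$Q'=U^\perp,\qquad U'=Q^\perp m,\qquad Q''=-Q\,m.\tag{12}$$

**Lemma 5.** *Let $y=y(t_1)>0$ and $\psi=\theta^\circ(t_1)$ on $\gamma_E$. Then, as $\delta\downarrow0$,*
$$Z(t_1+\delta-T,\,t_1)=\Delta+\frac{1+O(\delta)}{8y^3}\int_{\psi-\ell}^{\psi}(\psi-\xi)(\xi-\psi+\ell)\,dm(\xi),\qquad \ell=2y\delta\,(1+O(\delta)).$$
*The estimates are uniform in $E$ and $t_1$ when $y$ is bounded away from zero.*

*Proof.* By (6),
$$Z(t_1+\delta-T,t_1)=\Delta+\int_{t_1}^{t_1+\delta}\frac{1-\langle h(t_1),u(t)\rangle}{(y+y(t))^2}\,dt .$$
On this interval $y(t)=y(1+O(\delta))$, and the angle $\eta=\theta^\circ(t)$ decreases from $\psi$ to $\psi-\ell$ with speed $2y(t)$. By (12), for $\xi<\psi$,
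$$\langle Q(\psi),Q(\xi)^\perp\rangle=\int_\xi^\psi\langle U(\zeta),Q(\xi)\rangle\,d\zeta=(\psi-\xi)\big(1+O(\psi-\xi)\big).$$
Hence, for a.e. $\eta\in(\psi-\ell,\psi)$,
$$1-\langle Q(\psi),U(\eta)\rangle=\int_\eta^\psi\langle Q(\psi),Q(\xi)^\perp\rangle\,dm(\xi)=(1+O(\delta))\int_\eta^\psi(\psi-\xi)\,dm(\xi).$$
It remains to substitute $dt=|d\eta|/(2y(t))$ and integrate. ∎

**Corollary.** *Let $\partial\Omega^\circ$ be a $C^2$ curve of positive curvature, and let $\Delta(E_0)=0$. If $E\to E_0$ through values with $\Delta(E)<0$, then on the Engel and Cartan groups*
$$T-t_{\rm cut}(s)=\Big(6|\Delta|\,\frac{d\theta^\circ}{d\theta}\Big)^{1/3}(1+o(1)).$$
*The derivative is taken at the starting point $\gamma_E(s)$, and the estimate is uniform when $|y(s)|$ is bounded away from zero.*

*Proof.* The measure $m$ has a continuous positive density $K=d\theta/d\theta^\circ$. Lemma 5, together with its mirror image for $y<0$, gives $Z(s,s+T-\delta)=\Delta+\frac16K\delta^3(1+o(1))$. Apply Theorem 2 with $\delta=(1\pm\varepsilon)(6|\Delta|/K)^{1/3}$. ∎

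*Proof of Theorem 1(ii).* A centered ellipse is carried to the unit disc by a map $(x,y)\mapsto(ax+by,cy)$, and such a map extends to an automorphism of either group. For the disc, the cut time is invariant under the Hamiltonian flow, by [4, Corollary 4.2] and [5, Corollary 4.4]. This proves sufficiency.

Now let $(G,\Omega)$ be equioptimal, where $G$ is either group. The map $(x,y)\mapsto(-x,-y)$ extends to an automorphism, so $(G,-\Omega)$ is equioptimal too.

**Step 1. The separatrix takes infinite time.** We claim that
$$\int_{p_-}^0\frac{|w'(p)|\,dp}{\sqrt{p-p_-}}=\infty.\tag{13}$$
Suppose not. Since $f_\pm'$ are bounded below on $(p_-,0]$, the corresponding integrals of $|f_\pm'|$ converge as well. Then (2) and (3) define an oscillating normal extremal of finite period $T$ also for $E=p_-$. Integrate $\langle h,u\rangle=1$ over a period. As in (8), we get
$$T=p_-\Delta+\frac32\int_{-r}^rw(P)\,dy,$$
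so $\Delta/T\ne1/p_-$.

Start this extremal at $t=0$ from height $0$. Continue it for $t<0$ with constant $h$ and with $u=(1/p_-,0)$. The result is a normal extremal with $t_{\rm cut}(s)\ge|s|$ for $s<0$. By Lemma 2, $t_{\rm cut}(s)$ is finite for some $s$. This contradicts equioptimality and proves (13).

Applying (13) to $\Omega$ and to $-\Omega$, we see that $w'\to+\infty$ at $p_-$ and $w'\to-\infty$ at $p_+$. Hence $w$ attains its maximum at an interior point $p_*$. Also, $\Omega^\circ$ has infinitely many extreme points in every half-plane $p>E$ with $E<p_+$, so Theorem 2(b) applies to every $\gamma_E$.

**Step 2. Extremals near a figure-eight.** By (4), the function $\Delta$ is continuous, and it is positive for $E\ge p_*$. By (13) and Fatou's lemma, $\Delta(E)\to-\infty$ as $E\downarrow p_-$. So there are $E_0\in(p_-,p_*)$ and $E_n\to E_0$ such that $\Delta_n=\Delta(E_n)<0$ and $\Delta_n\to0$. Let $I$ be the interval of angles $\psi$ that parametrizes $\partial\Omega^\circ\cap\{p>E_0\}$.

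By assumption, the cut time along $\gamma_{E_n}$ is a constant. Write it as $T_n-\delta_n$, where $T_n$ is the period. By continuity of the minimal time, arcs of exactly this duration are optimal. A full period that is a long arc has $Z=\Delta_n<0$, so $\delta_n>0$ by Theorem 2(b).

We claim that $\delta_n\to0$. The arc $Q(I)$ is not straight, so by (12) there is a point $\xi_*\in I\cap\operatorname{supp}m$. Fix a small $\delta>0$. In Lemma 5 choose $t_1$ so that $\xi_*$ lies in the middle third of $[\psi-\ell,\psi]$. Then $Z-\Delta_n$ is bounded below by a positive number independent of $n$. For large $n$ the arc is optimal by Theorem 2(a), and so $\delta_n\le\delta$.

**Step 3. The measure $m$ is uniform on $I$.** Let $\chi\ge0$ be a nonzero continuous function with compact support in $I$. For large $n$ and any $\psi\in\operatorname{supp}\chi$, consider the arc of Lemma 5 with $\delta=\delta_n$. It is optimal, so $Z\ge0$ by Theorem 2(b). If $Z>0$, a slightly longer arc would be optimal by Theorem 2(a), which is impossible. Therefore $Z=0$, that is,
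$$\frac{|\Delta_n|}{\delta_n^3}=(1+o(1))\int\frac{(\psi-\xi)_+(\xi-\psi+\ell)_+}{(2y\delta_n)^3}\,dm(\xi),\qquad y=\sqrt{\cos_{\Omega^\circ}\psi-E_n},$$
uniformly in $\psi\in\operatorname{supp}\chi$.

Multiply by $\chi(\psi)$, integrate in $\psi$, and change the order of integration. Since $\ell=2y\delta_n(1+o(1))$, the inner integral tends to $\chi(\xi)/6$ uniformly in $\xi$. It vanishes outside a fixed compact subset of $I$. Hence
$$\frac{6|\Delta_n|}{\delta_n^3}\int\chi\,d\psi\longrightarrow\int\chi\,dm .$$
The factor on the left does not depend on $\chi$. So it converges to a constant $K$, and $m=K\,d\psi$ on $I$. Since $\xi_*\in\operatorname{supp}m$, we have $K>0$.

**Step 4. Conclusion.** The same argument for $-\Omega$ shows that $m=K'd\psi$ on an arc $\partial\Omega^\circ\cap\{p<E_0'\}$ with $E_0'>p_*>E_0$. The two arcs overlap and cover $\partial\Omega^\circ$. Thus $K=K'$, and (12) becomes $Q''=-KQ$ on the whole line. So
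$$Q(\psi)=Q_1\cos\sqrt K\psi+Q_2\sin\sqrt K\psi$$
for constant vectors $Q_1,Q_2$. Therefore $\Omega^\circ$ is an ellipse centered at the origin, and so is $\Omega$. ∎

## 8. Groups of step four and higher

For the disc, the extremal used below is a geodesic of turn-back type, which is known not to be globally optimal [6, Theorem A]. We show that it nevertheless ends with an optimal ray.

*Proof of Theorem 1(iii).* Choose the generators of $G$ so that they project to those of $J^3$. Put
$$P(y)=p_+-(p_+-p_-)(3y^2+2y^3).$$
This polynomial increases from $p_-$ to $p_+$ on $[-1,0]$, and $P'(-1)=P'(0)=0$. It maps $[-\frac12,\frac12]$ into $[p_-,p_+]$.

Let $\gamma$ be the ascending path (2) over $-1<y<0$. If it reaches the height $-1$ or $0$ in finite time, continue it with constant $h$ and with the control $(1/p_-,0)$ or $(1/p_+,0)$, respectively. We obtain a normal extremal on $J^3$, and hence on $G$, defined on $\mathbb R$.

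We have $h_1u_1+h_2u_2=1$, the function $u_2\ge0$ is integrable, and $h_1\to p_\pm$ as $t\to\pm\infty$. So $x(t)/t\to1/p_\pm$. By Lemma 2, $t_{\rm cut}(s)<\infty$ on $G$ for some $s$.

It remains to show that, for small $\varepsilon>0$, every arc $\Gamma$ of $\gamma$ in the strip $-\varepsilon\le y\le0$ is optimal on $J^3$. Let $\Gamma$ go from height $y_0$ to height $y_1$. Its duration is
$$L=\int_\Gamma P\,dx+\int_{y_0}^{y_1}f_+(P)\,dy .$$
Take a competitor of duration $\tilde L$, and let $M$ be the maximum of $|y|$ on it. If $M\le\frac12$, then Lemma 1 with $R=P$ gives $\tilde L\ge L$.

If $M>\frac12$, apply Lemma 1 with $R=p_+-(p_+-p_-)y^2/M^2$. This gives
$$\tilde L-L\ge\int_\Gamma(R-P)\,dx+c_0M-O(\varepsilon),\qquad c_0=\int_0^1w\big(p_+-(p_+-p_-)s^2\big)\,ds>0 .$$
On $[-\frac12,0]$ we have $|R-P|=O(y^2)$ and $|y|=O(P'(y))$. A horizontal piece at height $0$ contributes nothing to the integral. Hence, by (2),
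$$\Big|\int_\Gamma(R-P)\,dx\Big|\le O(\varepsilon)\int_{-\varepsilon}^0|f_+'(P)|\,P'\,dy\le O(\varepsilon)\int_{p_-}^{p_+}|f_+'(p)|\,dp=O(\varepsilon).$$
All constants depend only on $\Omega$. So $\tilde L-L\ge c_0/2-O(\varepsilon)>0$ for small $\varepsilon$.

Thus $t_{\rm cut}(s)=\infty$ for all large $s$, on $J^3$ and therefore on $G$. The cut time is not constant along $\gamma$. ∎
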